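# Optimal Additive Noise for Differentially Private Johnson-Lindenstrauss Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how much noise must be added to a public Johnson-Lindenstrauss (JL) projection, with distortion $\alpha$ and failure probability $\beta$, to make it differentially private. In the optimal output dimension $k=\Theta(\alpha^{-2}\log(1/\beta))$, Stausholm (PODS 2021) obtains pure privacy from Laplace noise of variance $\Theta(\alpha^{-1}\log(1/\beta)/\varepsilon^2)$. Using correlated noise, we reduce the variance, measured along an average column of the projection, to $(2+o(1))\ln(1/\beta)/\varepsilon^2$. The projection stays sparse and the distance estimator stays unbiased.

Our main results are matching lower bounds for every JL distribution and every input-independent additive noise. They assume that $\varepsilon\le1$, that $\alpha$, $\beta$ and $\delta/\varepsilon$ are below absolute constants, and that the input dimension is large. Let $\lambda=\min\{\ln(1/\beta),\ln(\varepsilon/\delta)\}$. In the optimal output dimension, $(\varepsilon,\delta)$-differential privacy requires variance $\Omega(\lambda/\varepsilon^2)$. If $\alpha\le\ln^{-2}(1/\beta)$, the optimum is $(2+o(1))\lambda/\varepsilon^2$ as $\lambda\to\infty$. Under pure privacy, the usual estimator of squared distance has variance $\Omega(\alpha^{-2}\log^3(1/\beta)/\varepsilon^4)$ in every output dimension, which our sketch attains at small distances.

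## 1 Introduction

A random $k\times d$ matrix $S$ is an *$(\alpha,\beta)$-JL projection* if, for every $z\in\mathbb R^d$,
$$\Pr\big[\,\big|\|Sz\|^2-\|z\|^2\big|>\alpha\|z\|^2\,\big]\le\beta .$$
Such projections exist with $k=O(\alpha^{-2}\log(1/\beta))$ [1], and for large $d$ this is optimal [2, 3]. They let parties compare vectors without interacting. Everyone uses the same public $S$, the owner of $x$ publishes $Sx$, and distances are read off from the published vectors.

If $x$ is sensitive, its owner publishes $Sx+\eta$ instead. The secret noise $\eta$ should guarantee differential privacy [4] against changes to $x$ of $\ell_1$-norm at most one. Earlier work picks a projection and then calibrates a standard mechanism to it. We ask: *how small can the noise be if the projection and the noise are designed together?*

Throughout, we write
$$L=\ln(1/\beta),\qquad k_0=L/\alpha^2,\qquad \lambda=\min\{L,\ \ln(\varepsilon/\delta)\},$$
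so $\lambda=L$ when $\delta=0$.

### 1.1 Differentially Private Random Projections

**Definition 1.** An *$(\varepsilon,\delta)$-private JL sketch* consists of an $(\alpha,\beta)$-JL projection $S$ and, for each realization of $S$, a zero-mean distribution $\mathcal D_S$ on $\mathbb R^k$ with finite fourth moments. For each realization, the map $x\mapsto Sx+\eta$ with $\eta\sim\mathcal D_S$ must be $(\varepsilon,\delta)$-differentially private. A realization includes any public randomness used to generate the matrix.

Let $\Sigma$ be the covariance matrix of $\mathcal D_S$. For independent $\eta,\mu\sim\mathcal D_S$, the estimator of $\|x-y\|^2$ is
$$\hat E=\|(Sx+\eta)-(Sy+\mu)\|^2-2\operatorname{tr}\Sigma .$$
We measure the noise by
$$\nu_1=\tfrac1d\operatorname E\big[\operatorname{tr}(S^\top\Sigma S)\big],\qquad \nu_2=\operatorname E\big[\operatorname{tr}(\Sigma^2)\big].$$
Thus $\nu_1$ is the noise variance along an average column. For unit columns and i.i.d. noise of variance $\sigma^2$, we have $\nu_1=\sigma^2$ and $\nu_2=k\sigma^4$. Averaged over the direction of $x-y$, the noise adds at least $8\nu_1\|x-y\|^2+4\nu_2$ to the variance of $\hat E$ (Lemma 1).

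Kenthapadi et al. [5] add Gaussian noise to a Gaussian projection. They obtain approximate privacy with $\sigma^2=\Theta(\log(1/\delta)/\varepsilon^2)$, and their estimator has variance
$$V(\sigma)=\frac2k\|x-y\|^4+8\sigma^2\|x-y\|^2+8k\sigma^4 .$$
Stausholm [6] obtains pure privacy from the Sparser JL Transform (SJLT) of Kane & Nelson [7], which has $s=\Theta(L/\alpha)$ non-zero entries per column.

**Theorem 1 ([6]).** *The SJLT with $k=\Theta(k_0)$ and i.i.d. noise $\operatorname{Lap}(\sqrt s/\varepsilon)$ is an $(\varepsilon,0)$-private JL sketch. Its estimator is unbiased, and*
$$\operatorname{Var}[\hat E]\le\frac2k\|x-y\|^4+O\Big(\frac{s}{\varepsilon^2}\|x-y\|^2+\frac{s^2}{\varepsilon^4}k\Big).$$

This improves on Gaussian noise when $\delta<\beta^{\Theta(1/\alpha)}$.

### 1.2 New Contributions

We first show that the sparsity $s$ in this bound can be replaced by $L$.

**Theorem 2.** *Let $0<\alpha,\beta<1/2$, $\varepsilon>0$ and $d\ge1$, and set $\sigma^2=2\big(L+2\ln(2+L)\big)/\varepsilon^2$. There is an $(\varepsilon,0)$-private JL sketch with $k=\Theta(k_0)$ and sparsity $s=O(L/\alpha)$ such that:*

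1. *$\hat E$ is unbiased and $\operatorname{Var}[\hat E]\le(1+O(1/L))\,V(\sigma)$.*
2. *$\nu_1\le(1+O(1/L))\sigma^2$ and $\nu_2=O(k\sigma^4)$.*
3. *With unit-cost hashing and scalar sampling, a coordinate update takes time $O(s)$, and $\eta$ is sampled in expected time $O(k+\alpha^{-3})$.*

Our main theorems show that this is optimal. They use the following assumptions, where $\lambda_0\ge20$ is a sufficiently large absolute constant:
$$0<\varepsilon\le1,\qquad \alpha\le1/16,\qquad \lambda\ge\lambda_0,\qquad d\ge L^4/(\alpha^4\beta).\tag{A}$$

**Theorem 3.** *Under (A), every $(\varepsilon,\delta)$-private JL sketch with $k$ rows satisfies:*

1. *$\nu_1=\Omega\Big(\dfrac{k_0}{k}\cdot\dfrac{\lambda}{\varepsilon^2}\Big)$ and $\nu_2=\Omega\Big(\dfrac{k_0^2}{k}\cdot\dfrac{\lambda^2}{\varepsilon^4}\Big)$.*
2. *If $\delta=0$, then regardless of $k$, and for all $x,y$, we have $\operatorname{Var}[\hat E]\ge4\nu_2=\Omega\Big(\dfrac{L^3}{\alpha^2\varepsilon^4}\Big)$.*

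For small distortion we also determine the leading constant.

**Theorem 4.** *Fix $\kappa\ge1$. Assume (A), $k\le\kappa k_0$ and $\alpha\le L^{-2}$. Every $(\varepsilon,\delta)$-private JL sketch satisfies*
$$\nu_1\ge(2-o(1))\,\frac{\lambda}{\varepsilon^2},$$
*where $o(1)\to0$ as $\lambda\to\infty$, at a rate depending only on $\kappa$.*

Finally, for small $\beta$, the noise in Theorem 1 is optimal among i.i.d. distributions up to a factor $\log(1/\alpha)$.

**Theorem 5.** *For each $\kappa\ge1$ there are $c,C>0$ with the following property. Assume (A), $k\le\kappa k_0$ and $\beta\le\alpha^C$. Every $(\varepsilon,0)$-private JL sketch whose noise coordinates are i.i.d. given $S$ has $\nu_1\ge cL/(\alpha\ln(1/\alpha)\varepsilon^2)$.*

Compared with [6]:

- The two noise terms in the variance shrink by factors of order $1/\alpha$ and $1/\alpha^2$.
- Pure privacy competes with Gaussian noise already at $\delta\approx\beta$, rather than at $\delta=\beta^{\Theta(1/\alpha)}$.
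- Under (A) and for $k=O(k_0)$, no other projection or noise distribution improves either $\nu_1$ or $\nu_2$ by more than a constant factor.

**Note 1.** The JL property is forced if $\hat E$ is to be accurate with high probability. Suppose that for all inputs $\hat E$ has relative error $\alpha$, plus a fixed additive error, with probability $1-\beta$. Scaling $x-y$ to infinity shows that $S$ is an $(\alpha,\beta)$-JL projection. Our lower bounds do not cover non-linear sketches, or matrices without the JL property, such as those designed for median estimators. Some condition on $d$ is also needed, since for $d\le k$ one can use the identity matrix.

Section 4 gives the general lemmas. Section 5 proves Theorem 2, and Section 6 proves the lower bounds. Section 7 compares the sketches.

## 2 Related Work

### 2.1 Versions of Johnson-Lindenstrauss Transformations

We use the SJLT [7] and CountSketch [8], which is its case $s=1$. Recovering a sparse vector from inner products is central to the dimension lower bounds of Jayram & Woodruff [2] and Larsen & Nelson [9]. Lemma 4 builds on this idea, but must tolerate noise that is chosen after $S$. Nelson & Nguyen [10] prove sparsity lower bounds by finding many columns with the same heavy entries. Theorem 5 adapts their argument to $\ell_1$-norms.

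### 2.2 Differentially Private Linear Transformations

The $K$-norm mechanism of Hardt & Talwar [11] adapts the noise to the convex hull of the columns. For $N$ unit columns, Nikolov [12] obtains pure privacy with noise of expected norm $O(\sqrt{k\log N}/\varepsilon)$, by sampling from convex bodies.

The work closest to our construction is that of Zou [13]. It obtains pure privacy by applying rare Laplace perturbations to the input of a mechanism whose log-likelihood has curvature bounded below. Lemma 6 is a version of this principle. Gaussian mixtures with geometrically weighted centres also appear in Liu et al. [14], for approximate privacy.

Noise that is logarithmic in the number of columns is therefore known. What Theorem 2 adds is a calibration that depends on neither $d$ nor $\alpha$, and whose leading constant matches Theorem 4.

### 2.3 Lower Bounds

McGregor et al. [15] prove error $\tilde\Omega(\sqrt n)$ for two-party Hamming distance on $n$ bits. That bound does not capture the dependence on $\beta$. Geometric lower bounds [11, 16] are expressed through the geometry of a given matrix, and fingerprinting bounds [17, 18] exhibit particular hard queries. Here the designer chooses the matrix, so we must show that *every* JL distribution is hard. We know of no earlier bound of this kind. We use the packing argument of [11] in Lemma 5, and a tracing argument in the style of [17, 18] in Section 6.1.

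## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $B_2$ for its unit ball, and $P_F$ for the orthogonal projection onto a subspace $F$. The covering number $\mathcal N(K,M)$ is the least number of translates of $M$ that cover $K$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $a_+=\max\{a,0\}$.

A *random column* is $v=S\iota$, where $\iota$ is uniform on $\{\pm e_1,\dots,\pm e_d\}$. Random columns $v,v',v_0,v_1,\dots$ are independent given $S$. Let $\Gamma=\operatorname E[vv^\top\mid S]=SS^\top/d$. Then $\nu_1=\operatorname E[\operatorname{tr}(\Gamma\Sigma)]$.

### 3.2 Differential Privacy

A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private if $\Pr[\mathcal M(x)\in U]\le e^\varepsilon\Pr[\mathcal M(x')\in U]+\delta$ for all events $U$ whenever $\|x-x'\|_1\le1$. Post-processing preserves this property. If $\|x-x'\|_1\le h$ for an integer $h$, iterating the definition gives
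$$\Pr[\mathcal M(x)\in U]\le e^{\varepsilon h}\big(\Pr[\mathcal M(x')\in U]+\delta/\varepsilon\big).\tag{1}$$

### 3.3 Tools from Probability and Geometry

**Fact 1** (symmetrization and contraction [19, Chapter 26]). Let $u,u_1,\dots,u_m$ be i.i.d. vectors of norm at most 2, and let $\phi$ be $a$-Lipschitz. Then
$$\operatorname E\sup_{\|w\|\le R}\Big(\frac1m\sum_j\phi(\langle u_j,w\rangle)-\operatorname E\phi(\langle u,w\rangle)\Big)\le\frac{4aR}{\sqrt m}.$$

**Fact 2** (Pisier [20, Chapter 7]). There is a constant $C_1$ such that every symmetric convex body $M\subset\mathbb R^n$ has a centred ellipsoid $\mathcal E$ with $\max\{\mathcal N(M,t\mathcal E),\mathcal N(\mathcal E,tM)\}\le\exp(C_1n/t^{7/4})$ for all $t\ge1$.

**Fact 3** (Lévy's inequality [21, Chapter 2]). Independent symmetric variables satisfy $\Pr[\max_i|q_i|>t]\le2\Pr[|\sum_iq_i|>t]$.

**Fact 4** ([22, Chapter 11]). Let $\chi_j$ be the orthonormal Hermite polynomials. If $g,g'$ are jointly standard normal with correlation $\rho$, then $\operatorname E[\chi_i(g)\chi_j(g')]=1[i=j]\rho^j$. For $r\ge2$, we have $(\operatorname E|\chi_j(g)|^r)^{1/r}\le(r-1)^{j/2}$.

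## 4 Technical Results

### 4.1 Variance and Smoothing

The first lemma extends the variance formula of [6] to correlated noise.

**Lemma 1.** *Let $S$ be any random matrix, with zero-mean noise as in Definition 1, and let $z=x-y$. Then $\operatorname E[\hat E\mid S]=\|Sz\|^2$, and*
$$\operatorname{Var}[\hat E]=\operatorname{Var}\big[\|Sz\|^2\big]+\operatorname E\Big[8z^\top S^\top\Sigma Sz+4\operatorname{tr}(\Sigma^2)+2\operatorname{Var}\big[\|\eta\|^2\mid S\big]\Big].$$

*Proof.* Fix $S$ and expand $\|Sz+\eta-\mu\|^2=\|Sz\|^2+2\langle Sz,\eta-\mu\rangle+\|\eta-\mu\|^2$. The two random terms are uncorrelated, because $\eta-\mu$ is symmetric. The first has variance $8z^\top S^\top\Sigma Sz$. The second is the sum of the uncorrelated variables $\|\eta\|^2$, $\|\mu\|^2$ and $-2\langle\eta,\mu\rangle$, the last of which has variance $4\operatorname{tr}(\Sigma^2)$. Now apply the law of total variance. ∎

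**Lemma 2.** *Let $Y=\zeta+\sqrt t\,g$, where $\zeta\in\mathbb R^k$ has finite second moments and $g$ is an independent standard Gaussian vector. Let $f$ be the density of $Y$, and let $W=-\nabla\ln f(Y)$. Then:*

1. *For all $y,a$, we have $\ln f(y+a)\ge\ln f(y)+\langle a,\nabla\ln f(y)\rangle-\|a\|^2/(2t)$.*
2. *$\operatorname E\|W\|^2\le k/t$.*
3. *For any orthonormal basis there is a standard Gaussian vector $G$, which is a function of $Y$, such that $\operatorname E[G_iW_i]\ge\operatorname{Var}[Y_i]^{-1/2}$ for every coordinate $i$.*

*Proof.* See Appendix A.1. ∎

### 4.2 Columns of a JL Projection

**Lemma 3.** *Assume (A) and let $n\le L^2/\alpha^2$. Over the choice of $S$ and of the random columns,*
$$\Pr\big[\,|\|v_0\|^2-1|>\alpha\,\big]\le\beta,\qquad \Pr\big[\,|\langle v_0,v_1+\dots+v_n\rangle|>\alpha\sqrt n\,\big]\le3\beta .$$

*Proof.* The first bound is the JL property. For the second, the $n+1$ sampled coordinates are distinct except with probability $n^2/d\le\beta$. In that case $a=\iota_0$ and $b=(\iota_1+\dots+\iota_n)/\sqrt n$ are orthonormal. Except with probability $2\beta$, both $\|S(a+b)\|^2$ and $\|S(a-b)\|^2$ are within $2\alpha$ of 2. Their difference is $4\langle Sa,Sb\rangle$, so then $|\langle Sa,Sb\rangle|\le\alpha$. ∎

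The next lemma says that any good approximation to a sum of random columns places half of the summands in a short list. Set
$$b=\lfloor L/\lambda\rfloor,\qquad m=\Big\lfloor\frac{b}{64\alpha^2}\Big\rfloor=\Theta(k_0/\lambda),\qquad r=\frac{\sqrt m}{2000},\qquad \theta=6e^{-\lambda},$$
and write $X=v_1+\dots+v_m$.

**Lemma 4.** *Assume (A). With probability at least $1/2$ over $S$, there are a set of* typical *tuples $(v_1,\dots,v_m)$ and lists $\mathcal L(y)$, for $y\in\mathbb R^k$, such that, given $S$:*

1. *A random tuple is typical with probability at least $1/2$.*
2. *For every $y$, we have $\Pr[v\in\mathcal L(y)]\le\sqrt\theta$.*
3. *If a tuple is typical and $\|X-y\|\le r$, then $v_j\in\mathcal L(y)$ for at least $m/2$ indices $j$.*

*Proof.* We first show that for $n\le m$,
$$\Pr\big[\,|\langle v_0,v_1+\dots+v_n\rangle|>1/8\,\big]\le\theta.\tag{2}$$
Let $\pi=\Pr[\langle v_0,v_1+\dots+v_n\rangle>1/8\mid S,v_0]$, and take $b$ independent groups of $n$ columns. If each group has inner product above $1/8$ with $v_0$, the total exceeds $b/8\ge\alpha\sqrt{bn}$. Since $bn\le L^2/\alpha^2$, Lemma 3 gives $\operatorname E[\pi^b]\le3\beta$. By Jensen's inequality, $\operatorname E\pi\le(3\beta)^{1/b}\le3e^{-\lambda}$. Symmetry gives (2).

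Let $\tilde v=v$ if $\|v\|\le2$, and $\tilde v=0$ otherwise. Let $\phi$ be the 4-Lipschitz function that is 0 on $(-\infty,1/4]$, is 1 on $[1/2,\infty)$, and is linear in between. Given $S$, call a tuple typical if:

- (a) $\Pr_v[\,|\langle v,X\rangle|>1/8\,]\le\sqrt\theta$.
- (b) $\langle\tilde v_j,X\rangle\ge3/4$ for at least $0.9m$ indices $j$.
- (c) For all $w$ with $\|w\|\le2r$, we have $\frac1m\sum_j\phi(\langle\tilde v_j,w\rangle)\le\operatorname E_v\phi(\langle\tilde v,w\rangle)+0.1$.

We bound the failure probabilities, over $S$ and the tuple, by Markov's inequality. By (2), condition (a) fails with probability at most $\sqrt\theta$. An index satisfies the inequality in (b) if $|\|v_j\|^2-1|\le\alpha$ and $|\langle v_j,X-v_j\rangle|\le1/8$. Hence (b) fails with probability at most $10(\beta+\theta)$. The supremum in Fact 1 is non-negative, as $w=0$ shows, and here its expectation is at most $32r/\sqrt m=0.016$. Hence (c) fails with probability at most $0.16$. The total is below $1/4$, so item 1 holds with probability at least $1/2$ over $S$.

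Given $y$, take the first typical tuple, in some fixed order, whose sum $X'$ is within distance $r$ of $y$. Set $\mathcal L(y)=\{v:\langle v,X'\rangle>1/8\}$. If there is no such tuple, set $\mathcal L(y)=\emptyset$. Item 2 follows from (a).

For item 3, let $w=X-X'$, so that $\|w\|\le2r$. Applying (a) to both tuples gives
$$\operatorname E_v\phi(\langle\tilde v,w\rangle)\le\Pr_v[\langle v,w\rangle>1/4]\le2\sqrt\theta\le0.1 .$$
By (c), at most $0.2m$ indices have $\langle\tilde v_j,w\rangle\ge1/2$. By (b), at least $0.7m$ indices therefore have $\langle\tilde v_j,X'\rangle>1/4$. For these, $v_j=\tilde v_j\in\mathcal L(y)$. ∎

### 4.3 Covering Numbers from Privacy

Let $K=\{Sx:\|x\|_1\le1\}$. Small noise forces $K$ to have small covering numbers, whatever the dimension.

**Lemma 5.** *Fix $S$, and suppose that $x\mapsto Sx+\eta$ is $(\varepsilon,0)$-differentially private, with $\varepsilon\le1$ and zero-mean noise. Let $T=\operatorname{tr}(\Sigma^2)$. For an absolute constant $C_0$ and all integers $n\ge1$,*
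$$\mathcal N\big(K,\ C_0\,\varepsilon T^{1/4}n^{-3/4}B_2\big)\le e^{C_0n}.$$

*Proof.* See Appendix A.2. ∎

## 5 Private Sparser Johnson-Lindenstrauss Transform with Correlated Noise

### 5.1 Description of the (Non-Private) Projection

Let $N=\lceil36/(\alpha^2\beta)\rceil$. Let $H$ be an $N\times d$ CountSketch matrix, so each column has a single random sign in a random row. Independently, let $A$ be a $k\times N$ SJLT (the block construction of [7]) for parameters $(\alpha/3,\beta/2)$. All hash functions are at least 4-wise independent. We set $S=AH$.

The columns $a_j$ of $A$ are unit vectors with $s$ non-zero entries, and $\operatorname E\langle a_i,a_j\rangle^2=1/k$ for $i\ne j$. Both matrices preserve squared norms in expectation, and
$$\operatorname{Var}\big[\|Hz\|^2\big]\le\frac2N\|z\|^4,\qquad \operatorname{Var}\big[\|Aw\|^2\big]\le\frac2k\|w\|^4$$
by [6, Section 6.1]. By Chebyshev's inequality, $H$ is an $(\alpha/3,\beta/2)$-JL projection. Hence $S$ is an $(\alpha,\beta)$-JL projection with sparsity $s$.

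### 5.2 The Noise

We perturb both the input and the output of $A$. Let
$$p=\frac{\beta}{(2+L)^2},\qquad h=\frac{2\ln(1/p)}{\varepsilon},\qquad \sigma^2=\frac{2\ln(1/p)}{\varepsilon^2}.$$
Draw $u\in\mathbb R^N$ with independent coordinates, where $\Pr[u_j=ih]=\frac{1-p}{1+p}\,p^{|i|}$ for $i\in\mathbb Z$. For a standard Gaussian vector $g\in\mathbb R^k$, the noise is
$$\eta=Au+\sigma g .$$

**Lemma 6.** *For every $A$ and $H$, the map $x\mapsto AHx+\eta$ is $(\varepsilon,0)$-differentially private.*

*Proof.* Let $f$ be the density of $\eta$, and let $a=\pm a_j$. Shifting $u_j$ by $h$ changes its probability by a factor of at most $1/p$. Thus $f(y+ha)\le f(y)/p$ for all $y$. Lemma 2(1) then gives
$$\langle a,\nabla\ln f(y)\rangle\le\frac{\ln(1/p)}h+\frac h{2\sigma^2}=\varepsilon .$$
If $\|x-x'\|_1\le1$, then $\|H(x-x')\|_1\le1$. So $AH(x-x')$ is a convex combination of the vectors $\pm a_j$, and $\ln f$ changes by at most $\varepsilon$ along it. ∎

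### 5.3 Summing Up

*Proof of Theorem 2.* Privacy is Lemma 6. Let $m_2=\operatorname E u_j^2$ and $m_4=\operatorname E u_j^4$. Since $p<1/2$ and $h^2=O(L\sigma^2)$, we have $m_2=O(ph^2)=O(\beta\sigma^2/L)$ and $m_4=O(ph^4)=O(\beta\sigma^4)$. Also $N\beta=\Theta(k/L)$ and $\beta L^2=O(1)$. It follows that
$$m_2=O(\sigma^2/L),\quad Nm_2=O(k\sigma^2/L),\quad Nm_4=O(k\sigma^4/L),\quad 1/N=O(1/(kL)).\tag{3}$$

Let $z=x-y$ and $w=Hz+u-u'$, where $u'$ belongs to the second sketch. Apply Lemma 1 to $H$ with noise $u$. This gives $\operatorname E\|w\|^2=\|z\|^2+2Nm_2$ and, by (3),
$$\operatorname{Var}\big[\|w\|^2\big]\le\frac2N\|z\|^4+8m_2\|z\|^2+4Nm_4=O(V(\sigma)/L).$$

Next, condition on $w$ and apply Lemma 1 to $A$ with noise $\sigma g$. The squared distance between the two sketches has conditional mean $\|w\|^2+2k\sigma^2$ and conditional variance at most $\frac2k(\|w\|^2+2k\sigma^2)^2$. Since $\operatorname{tr}\Sigma=k\sigma^2+Nm_2$, the estimator is unbiased, and
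$$\operatorname{Var}[\hat E]\le\frac2k\big(\|z\|^2+2Nm_2+2k\sigma^2\big)^2+\Big(1+\frac2k\Big)\operatorname{Var}\big[\|w\|^2\big].$$
As $V(\sigma)=\frac2k(\|z\|^2+2k\sigma^2)^2$, item 1 follows from (3).

We have $\Sigma=\sigma^2I+m_2AA^\top$, so $\nu_1\le\sigma^2+m_2(1+N/k)$. Item 1 at $z=0$ bounds $4\nu_2$. This proves item 2.

The vector $u$ has at most $2Np=O(\alpha^{-2}L^{-2})$ non-zero entries in expectation. We find them by sampling the geometric gaps between them, and each costs time $O(s)$. This proves item 3. ∎

## 6 Lower Bounds on the Noise

### 6.1 Bounded Output Dimension

*Proof of Theorem 3(1).* Fix $S$ as in Lemma 4, and let $h=\lfloor\lambda/(4\varepsilon)\rfloor\ge\lambda/(5\varepsilon)$. We claim that every orthogonal projection $P$ satisfies
$$m\operatorname{tr}\big((I-P)\Gamma\big)+\frac{\operatorname{tr}(P\Sigma)}{h^2}>\frac{r^2}4.\tag{4}$$

Sketch the random input $x=h(\iota_1+\dots+\iota_m)$, and let $y=P(Sx+\eta)/h$. The left side of (4) equals $\operatorname E\|y-X\|^2$. If (4) fails, then with probability at least $1/4$ the tuple is typical and $\|y-X\|\le r$. By Lemma 4(3), some index $j$ then has $\Pr[v_j\in\mathcal L(y)]\ge1/8$.

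Let $y^-$ be computed in the same way from the input $x-h\iota_j$. It is independent of $v_j$, so $\Pr[v_j\in\mathcal L(y^-)]\le\sqrt\theta$. Apply (1) conditionally on $\iota_1,\dots,\iota_m$ and average. We get
$$\frac18\le e^{\lambda/4}\big(\sqrt\theta+\delta/\varepsilon\big)\le4e^{-\lambda/4},$$
which is false for $\lambda\ge20$. This proves (4).

Taking $P=I$ gives $\operatorname{tr}\Sigma\ge h^2r^2/4=\Omega(k_0\lambda/\varepsilon^2)$, and $\operatorname{tr}(\Sigma^2)\ge(\operatorname{tr}\Sigma)^2/k$.

Now let $P$ project onto the eigenspaces of $\Sigma$ with eigenvalue at most $\Lambda=h^2r^2/(8k)$. The second term of (4) is at most $r^2/8$, so $\operatorname{tr}((I-P)\Gamma)\ge r^2/(8m)=\Omega(1)$. Therefore
$$\operatorname{tr}(\Gamma\Sigma)\ge\Lambda\operatorname{tr}\big((I-P)\Gamma\big)=\Omega\Big(\frac{k_0\lambda}{k\varepsilon^2}\Big).$$
Both bounds hold with probability at least $1/2$ over $S$. Taking expectations finishes the proof. ∎

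### 6.2 Arbitrary Output Dimension

*Proof of Theorem 3(2).* Here $\lambda=L$ and $m=\Theta(\alpha^{-2})$. Fix $S$ as in Lemma 4. For every $y$, items 2 and 3 of that lemma give
$$\Pr\big[\text{the tuple is typical and }\|X-y\|\le r\big]\le2^m\theta^{m/4}\le e^{-mL/8}.$$
Since $X/m\in K$, it follows that $\mathcal N(K,(r/m)B_2)\ge\frac12e^{mL/8}$.

Apply Lemma 5 with $n=\lfloor mL/(16C_0)\rfloor$, which is positive if $\lambda_0\ge16C_0$. The resulting cover has fewer than $\frac12e^{mL/8}$ balls, so its radius must exceed $r/m$. That is, $C_0\varepsilon T^{1/4}n^{-3/4}>1/(2000\sqrt m)$. Hence
$$\operatorname{tr}(\Sigma^2)=\Omega\Big(\frac{n^3}{m^2\varepsilon^4}\Big)=\Omega\Big(\frac{L^3}{\alpha^2\varepsilon^4}\Big).$$
Take expectations over $S$ and apply Lemma 1. ∎

### 6.3 The Leading Constant

Assume the hypotheses of Theorem 4. The idea is to average the columns that have a large inner product with a Gaussian vector $G$. The JL property makes this average nearly linear in $G$. Privacy bounds its correlation with the gradient of the log-density of the noise from above, and Lemma 2(3) bounds the same correlation from below.

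Let $n=\lfloor\alpha^{-2}L^{-4}\rfloor\ge1$ and $t_0=\alpha\sqrt n\le L^{-2}$. Given $S$, call a signed column $v_0$ *regular* if
$$|\|v_0\|^2-1|\le\alpha\qquad\text{and}\qquad\Pr\big[\,|\langle v_0,v_1+\dots+v_n\rangle|>t_0\mid S,v_0\big]\le L\beta .$$
Regularity does not depend on the sign. Let $\gamma$ be the fraction of regular columns. Lemma 3 and Markov's inequality give $\operatorname E\gamma\ge1-4/L$.

Set $\bar v=v/\|v\|$ if $v$ is regular, and $\bar v=0$ otherwise. The matrix $\bar\Gamma=\operatorname E_v[\bar v\bar v^\top]$ satisfies $\operatorname{tr}\bar\Gamma=\gamma$ and $\Gamma\succeq(1-\alpha)\bar\Gamma$.

In this subsection, let $p=\lambda^6e^{-\lambda}$. Since $20\le\lambda\le L$, we have $L^6\beta\le p<1/2$ and $\delta/p\le\varepsilon\lambda^{-6}$. Define $\tau$ by $1-\Phi(\tau)=p$, so that $\tau^2=(2-o(1))\lambda$. Finally, let
$$\psi(a)=\frac{1[a\ge\tau]}p,\qquad F(G)=\operatorname E_v\big[\psi(\langle\bar v,G\rangle)\,\bar v\big].$$

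**Lemma 7.** *There is $a_1\ge\tau$ such that, for every $S$ and a standard Gaussian vector $G$,*
$$\operatorname E_G\|F(G)-a_1\bar\Gamma G\|^2=O(1/k_0).$$

*Proof.* Fix $S$ and a regular $v$, and let $q=\langle v,v'\rangle$. We claim that
$$\Pr[|q|>t_0]\le4L\beta/n,\qquad \operatorname E\big[q^2\,1[|q|\le t_0]\big]\le3\alpha^2.\tag{5}$$
Let $q_1,\dots,q_n$ be independent copies of $q$. Fact 3 gives $(1-\Pr[|q|>t_0])^n\ge1-2L\beta$, which implies the first bound. In particular, $c_0=\operatorname E\cos(q/t_0)$ is positive. By symmetry and regularity,
$$c_0^n=\operatorname E\cos\Big(\sum_iq_i/t_0\Big)\ge(1-L\beta)\cos1-L\beta\ge\tfrac12 .$$
Hence $1-c_0\le1/n$. Since $1-\cos a\ge a^2/3$ for $|a|\le1$, the truncated second moment is at most $3t_0^2/n=3\alpha^2$. This proves (5).

Expand $\psi=\sum_ja_j\chi_j$. Then $\sum_ja_j^2=1/p$, and $a_1=\operatorname E[g\mid g\ge\tau]\ge\tau$ for a standard normal $g$. Hölder's inequality with exponent $L$ and Fact 4 give $|a_j|\le p^{-1/L}L^{j/2}\le eL^{j/2}$.

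Substitute the expansion into $F$. The terms with even $j$ vanish, because $\bar v$ is symmetric. The term $j=1$ is $a_1\bar\Gamma G$. With $\bar q=\langle\bar v,\bar v'\rangle$, Fact 4 yields
$$\operatorname E_G\|F(G)-a_1\bar\Gamma G\|^2=\operatorname E_{v,v'}\sum_{j\ge3\text{ odd}}a_j^2\,\bar q^{\,j+1}.$$
Only regular $v$ contribute, and $|\bar q|\le\min\{1,2|q|\}$. If $|q|\le t_0$, then $|\bar q|\le2L^{-2}$, and the sum is at most $2e^2L^3\bar q^4=O(q^2/L)$. Otherwise the sum is at most $1/p$. By (5) and $1/n\le2\alpha^2L^4$, the expectation is at most
$$O(\alpha^2/L)+8\alpha^2L^5\beta/p=O(\alpha^2/L).\qquad∎$$

*Proof of Theorem 4.* Fix $S$. Apply Lemma 2 with $\zeta=\eta$ and $t=\sqrt\lambda/\varepsilon^2$, in an eigenbasis of $\bar\Gamma$. This defines $Y$, $f$, $W$ and $G$.

By post-processing, adding the noise $Y$ is also $(\varepsilon,\delta)$-differentially private. Thus every signed column $v$ satisfies $\int(f(y-v)-e^\varepsilon f(y))_+\,dy\le\delta$. If $v$ is regular, Lemma 2(1) gives $f(Y-v)/f(Y)\ge\exp(\langle v,W\rangle-1/t)$. Using $e^a-1\ge a$, we obtain
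$$\operatorname E\big(\langle v,W\rangle-\varepsilon-1/t\big)_+\le\delta .$$
The variable $\psi(\langle\bar v,G\rangle)$ has mean 1 and takes values in $[0,1/p]$. Hence $\operatorname E[\psi(\langle\bar v,G\rangle)\langle v,W\rangle]\le\varepsilon+1/t+\delta/p$. Dividing by $\|v\|$ and averaging over $v$ gives
$$\operatorname E\langle F(G),W\rangle\le\frac{\varepsilon+1/t+\delta/p}{\sqrt{1-\alpha}}=(1+o(1))\,\varepsilon .$$

By Lemma 7, Lemma 2(2) and Cauchy-Schwarz, replacing $F(G)$ by $a_1\bar\Gamma G$ changes the left side by $O(\sqrt{\kappa/t})=o(\varepsilon)$. Therefore
$$\operatorname E\langle\bar\Gamma G,W\rangle\le(1+o(1))\,\varepsilon/\tau .\tag{6}$$

Let $\gamma_i$ be the eigenvalues of $\bar\Gamma$, which sum to $\gamma\le1$. Lemma 2(3) and Jensen's inequality give
$$\operatorname E\langle\bar\Gamma G,W\rangle\ge\sum_i\frac{\gamma_i}{\sqrt{\Sigma_{ii}+t}}\ge\frac{\gamma^{3/2}}{\sqrt{\operatorname{tr}(\bar\Gamma\Sigma)+t}}.\tag{7}$$

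Combining (6) and (7), we get $\operatorname{tr}(\bar\Gamma\Sigma)\ge(1-o(1))\gamma^3\tau^2/\varepsilon^2-t$, uniformly in $S$. Take expectations, and use $\operatorname E\gamma^3\ge(1-4/L)^3$, $\Gamma\succeq(1-\alpha)\bar\Gamma$ and $t=o(\lambda/\varepsilon^2)$. This gives $\nu_1\ge(2-o(1))\lambda/\varepsilon^2$. ∎

Theorem 5 is proved in Appendix B.

## 7 Comparison

The table lists sketches with $k=\Theta(k_0)$ and sparsity $\Theta(L/\alpha)$.

| Noise | Privacy | $\varepsilon^2\nu_1$ | $\varepsilon^4\nu_2$ |
|---|---|---|---|
| Gaussian [5, 6] | approximate | $2\ln(1.25/\delta)$ | $\Theta(\alpha^{-2}L\log^2(1/\delta))$ |
| Laplace [6] | pure | $\Theta(L/\alpha)$ | $\Theta(\alpha^{-4}L^3)$ |
| Theorem 2 | pure | $(2+o(1))L$ | $\Theta(\alpha^{-2}L^3)$ |

**Corollary 1.** *Assume (A), and fix a sufficiently large constant $\kappa$. Among $(\varepsilon,\delta)$-private JL sketches with $k\le\kappa k_0$, the optimal $\nu_1$ is $\Theta(\lambda/\varepsilon^2)$ and the optimal $\nu_2$ is $\Theta(k_0\lambda^2/\varepsilon^4)$. If also $\alpha\le L^{-2}$, the optimal $\nu_1$ is $(2+o(1))\lambda/\varepsilon^2$ as $\lambda\to\infty$.*

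*Proof.* The lower bounds are Theorems 3 and 4. If $\lambda=L$, Theorem 2 matches them. Otherwise $\delta=\varepsilon e^{-\lambda}$, and we add Gaussian noise with $\sigma^2=2\lambda/\varepsilon^2$ to the SJLT.

For neighboring inputs, the privacy loss is then distributed as $Z=\rho g+\rho^2/2$, where $g$ is standard normal and $\rho\le1/\sigma\le\varepsilon$. For $\rho>0$, let $a=\varepsilon/\rho-\rho/2>0$. Then $a^2/2\ge\lambda-1/2$. The additive privacy parameter required is
$$\operatorname E(1-e^{\varepsilon-Z})_+\le\operatorname E(Z-\varepsilon)_+\le\rho\,\varphi(a)\le\varepsilon e^{-\lambda}.\qquad∎$$

In the setting of Corollary 1, the choice of noise is thus decided by comparing $\delta$ with $\varepsilon\beta$. For $\delta\le\varepsilon\beta$, the sketch of Theorem 2 is optimal even among approximately private JL sketches. For larger $\delta$, Gaussian noise is optimal. Both statements hold up to constant factors, and up to a factor $1+o(1)$ in $\nu_1$ when $\alpha\le L^{-2}$.

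We have not determined the leading constant for larger $\alpha$, or whether the factor $\ln(1/\alpha)$ in Theorem 5 can be removed.

## A Omitted Proofs for Technical Lemmas

### A.1 Proof of Lemma 2

Up to an additive constant,
$$\ln f(y)+\frac{\|y\|^2}{2t}=\ln\operatorname E\exp\Big(\frac{\langle y,\zeta\rangle}t-\frac{\|\zeta\|^2}{2t}\Big).$$
The right side is convex in $y$, and item 1 is its tangent inequality. Differentiating $f$ gives $W=\operatorname E[g\mid Y]/\sqrt t$, which implies item 2.

For item 3 we use Knothe's map [23], as in the transport proof of the isoperimetric inequality. Condition on $Y_1,\dots,Y_{i-1}$. Let $f_i$ be the conditional density of $Y_i$, which is smooth and positive. Define
$$T_i(y)=\Phi^{-1}\Big(\int_{-\infty}^yf_i\Big),\qquad G_i=T_i(Y_i).$$
Each $G_i$ is standard normal given the earlier coordinates, so $G$ is a standard Gaussian vector. Moreover, $T_i'=f_i/\varphi(T_i)$ and $(\varphi(T_i))'=-T_if_i$.

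The formula for $W$, applied also to the first $i$ coordinates of $Y$, gives
$$\operatorname E[W_i\mid Y_{\le i}]=\operatorname E[g_i\mid Y_{\le i}]/\sqrt t=-f_i'(Y_i)/f_i(Y_i).$$
Integration by parts now yields, almost surely,
$$\operatorname E[G_iW_i\mid Y_{<i}]=-\int T_if_i'=\int\frac{f_i^2}{\varphi(T_i)},\qquad \operatorname E[G_iY_i\mid Y_{<i}]=\int yT_if_i=\int\varphi(T_i).$$
The first boundary term, $T_if_i$, is integrable, so it vanishes along sequences tending to $\pm\infty$. The second vanishes because $|y|\varphi(T_i(y))\le\int_{|a|\ge|y|}|aT_i(a)|f_i(a)\,da\to0$.

By Cauchy-Schwarz, the product of the two conditional expectations is at least $(\int f_i)^2=1$. Take square roots, average, and apply Cauchy-Schwarz again. This gives $\operatorname E[G_iW_i]\operatorname E[G_iY_i]\ge1$. Finally, $\operatorname E[G_iY_i]\le\operatorname{Var}[Y_i]^{1/2}$. ∎

### A.2 Proof of Lemma 5

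We cover each projection of $K$ by the packing argument of [11]. We then combine the covers by repeatedly halving the dimension, a standard technique in convex geometry [20]. We may assume $T>0$, since otherwise $S=0$. Let $\rho_j=6\varepsilon T^{1/4}j^{-3/4}$.

**Claim 1.** *If $j\ge1$ and $\dim F\le j$, then $\mathcal N(P_FK,\rho_jB_2)\le2e^j$.*

*Proof.* By Cauchy-Schwarz, $\operatorname E\|P_F\eta\|^2\le\sqrt{jT}$. So $\|P_F\eta\|\le R:=\sqrt2(jT)^{1/4}$ with probability at least $1/2$. Let $h=\lfloor j/\varepsilon\rfloor\ge j/(2\varepsilon)$. For each $y\in hP_FK$, inequality (1) gives $\Pr[\|P_F\eta-y\|\le R]\ge e^{-j}/2$. Hence a subset of $hP_FK$ with pairwise distances above $2R$ has at most $2e^j$ points. A maximal such subset is a $2R$-cover, and $2R/h\le\rho_j$. ∎

**Claim 2.** *There is a constant $C_2$ such that, if $j\ge1$ and $\dim F\le j$, then some subspace $F'\subseteq F$ with $\dim F'\le j/2$ satisfies, for all $t\ge1$,*
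$$\mathcal N\big((P_F-P_{F'})K,\ C_2t\rho_jB_2\big)\le\exp(C_1j/t^{7/4}).$$

*Proof.* Let $\mathcal E$ be the ellipsoid of Fact 2 for $P_FK$, inside the span of $P_FK$. By Fact 2 and Claim 1, $\mathcal N(\mathcal E,\rho_jB_2)\le e^{(C_1+2)j}$. Put $C_2=e^{2(C_1+2)}$, and let $F'$ be spanned by the semi-axes of $\mathcal E$ that are longer than $C_2\rho_j$. Projecting onto $F'$ and comparing volumes gives $C_2^{\dim F'}\le e^{(C_1+2)j}$, so $\dim F'\le j/2$. Also $(P_F-P_{F'})\mathcal E\subseteq C_2\rho_jB_2$. It remains to apply $P_F-P_{F'}$ to a cover of $P_FK$ by translates of $t\mathcal E$. ∎

Choose $J$ with $2^Jn\ge k$, and let $F_J=\mathbb R^k$. Repeated use of Claim 2 gives $F_J\supseteq\dots\supseteq F_0$ with $\dim F_i\le2^in$. Then
$$K\subseteq P_{F_0}K+\sum_{i=1}^J(P_{F_i}-P_{F_{i-1}})K .$$
Cover $P_{F_0}K$ by Claim 1. Cover the $i$th summand by Claim 2, with $j=2^in$ and $t=2^{2i/3}$. This uses at most $\exp(C_1n2^{-i/6})$ balls of radius $C_22^{-i/12}\rho_n$. In a sum of sets the radii add and the numbers of balls multiply. Both geometric series converge, so $K$ is covered by $e^{O(n)}$ balls of radius $O(\rho_n)$. ∎

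## B Omitted Proof for Independent Noise

*Proof of Theorem 5.* Call a column *good* if its squared norm is within $\alpha$ of 1. By Lemma 3 and Markov's inequality, with probability at least $1/2$ over $S$,
$$\Pr[v\text{ is not good}\mid S]+\Pr[\,|\langle v,v'\rangle|>\alpha\mid S]\le8\beta.\tag{8}$$
Fix such an $S$. Let $\Delta_1$ be the largest $\ell_1$-norm of a column. Let $\sigma^2$ be the variance of a noise coordinate $\eta_*$, which is positive because $S\ne0$.

*The noise is at least the sensitivity.* Define
$$\omega(a)=\sup_U\ln\frac{\Pr[\eta_*+a\in U]}{\Pr[\eta_*\in U]}\ge0 .$$
Then $\omega(na)\le n\omega(a)$ for positive integers $n$. Privacy, applied to product events, gives $\sum_i\omega(S_{ij})\le\varepsilon\le1$ for every column $j$.

If $|a|\ge6\sigma$, Chebyshev's inequality with $U=[a-2\sigma,a+2\sigma]$ gives $\omega(a)\ge\ln12>2$. So every entry $a$ of $S$ has $|a|<6\sigma$. For $a\ne0$, taking $n=\lceil6\sigma/|a|\rceil\le12\sigma/|a|$ gives $\omega(a)\ge2/n\ge|a|/(6\sigma)$. Hence $\sigma\ge\Delta_1/(6\varepsilon)$.

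*The sensitivity is large.* This step follows [10]. Pad $S$ with zero rows so that $k=\lceil\kappa k_0\rceil$, and let $t=\lfloor c_1L/\ln(1/\alpha)\rfloor$. On each set of $t$ coordinates, choose a $1/2$-net of the unit sphere with at most $5^t$ points. The nets have $M\le(5ek/t)^t$ points in total. Choose $c_1>0$ small in terms of $\kappa$, and let $C=\max\{6,1/c_1\}$. Then $t\ge1$ and $M\le\beta^{-1/4}$.

Suppose that $\Delta_1^2\le t/(64\alpha)$. For a good column $v$, let $a$ be the sum of squares of its $t$ entries of largest magnitude. All other entries have magnitude at most $\sqrt{a/t}$, so $15/16\le a+\Delta_1\sqrt{a/t}$. If $a<8\alpha$, the right side is below $1/2+1/\sqrt8<15/16$. Thus $a\ge8\alpha$, and some net point $u$ has $\langle v,u\rangle\ge\sqrt a/2\ge\sqrt{2\alpha}$.

By (8), one net point serves a set $Q$ of good signed columns of probability at least $1/(2M)$. Conditioned on $v,v'\in Q$,
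$$\operatorname E\langle v,v'\rangle=\|\operatorname E v\|^2\ge2\alpha .$$
Since $\langle v,v'\rangle\le2$, it exceeds $\alpha$ with conditional probability at least $\alpha/2$. By (8), $8\beta\ge\alpha/(8M^2)\ge\alpha\sqrt\beta/8$. This contradicts $\beta\le\alpha^6$ and $\alpha\le1/16$.

We conclude that $\sigma^2\ge t/(2304\,\alpha\varepsilon^2)$. By (8) we also have $\operatorname{tr}\Gamma\ge1/2$, so $\operatorname{tr}(\Gamma\Sigma)\ge\sigma^2/2$. Taking expectations over $S$ proves the theorem. ∎
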